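\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{\mathbb{P}}
\def\Hhat{\widehat{H}}

\begin{document}

\title{When Being Right Is Being Informative:\\ Cosine Noise in Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when there is no trade-off between being right and being informative in sequential binary hypothesis testing. Each agent decides from an initial belief, a private signal, and all earlier decisions, and performance is the Bayes risk of the last agent. Among signals with continuous, unbounded likelihood ratios, the true prior is the optimal belief for every prior and every number of agents if and only if the signal is equivalent to an observation in additive noise with a cosine density. These signals have the same operating characteristic as a pair of pure quantum states. Three agents are needed to single them out: we construct uncountably many other signals for which two agents using the true prior are always optimal. If no signal value reveals the state, then in every chain of two or more agents the first agent should hold a wrong belief for an open set of priors. Cosine noise also separates noises that favor open-minded advisers from noises that favor closed-minded ones.
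\end{abstract}

\section{Introduction}
Suppose that several people answer the same yes-or-no question in turn. Each has some evidence of her own and hears the answers already given. A patient, for instance, may carry the diagnoses of two physicians to a third. An early answer then has two uses. It is a guess at the truth, and it is evidence for whoever answers last. The best guess need not be the best evidence.

The study of such chains began with \cite{Banerjee,BHW}, where agents with bounded private signals can herd on a wrong action. Unbounded signals rule out wrong herds \cite{SS}, but each agent still neglects the value of her action to her successors. A planner who cares about those successors generally wants to change her behavior \cite{SST}.

Rhim and Goyal \cite{RG} expressed this conflict through initial beliefs and called it \emph{social teaching}. They showed that the last agent can benefit when the agents misperceive the prior probability. With two agents and Gaussian noise, the first agent should be \emph{open minded}, meaning that she should overweight the unlikely hypothesis. Seo \emph{et al.}\ \cite{Seo} developed the two-agent theory further and allowed unequal noise variances. The paper \cite{RG} closes by asserting that optimal beliefs also differ from the true prior for more general noise.

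These works fix the signal and look for the best beliefs. We ask the inverse question: \emph{for which signals is the truth always the best belief?} We work with signals whose likelihood ratio varies continuously from $0$ to $\infty$. Up to equivalence, the answer is the one-parameter family
\begin{equation}
Y=\theta H+W,\qquad f_W(w)=\cos 2w\ \ \text{for } |w|\le \pi/4,\qquad 0<\theta<\pi/2,
\label{eq:cos}
\end{equation}
where $H\in\{0,1\}$ is the state and the noise $W$ is independent of $H$. We call these \emph{cosine signals}. That they have the property is a classical form of a known result on quantum measurements \cite{BM,Acin}. Our main result is that no other signal has it. We also show that chains of two and three agents suffice for this conclusion, while chains of two do not. Finally, for signals that never reveal the state, we prove a precise form of the closing assertion of \cite{RG} for every chain length.

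Section~\ref{sec:back} recalls the quantum result. Sections~\ref{sec:prob} and~\ref{sec:update} describe the model and the belief update. Section~\ref{sec:opt} derives the condition that the true prior must satisfy and presents its consequences. Section~\ref{sec:ex} examines cosine signals, and Section~\ref{sec:conc} concludes. Formal statements and proofs are in the appendices.

\section{Background}\label{sec:back}
Suppose that $N$ copies of a quantum system are all prepared in one of two known pure states. One may measure the copies in turn, each time using the measurement that minimizes the current probability of error and then applying Bayes' rule. This greedy procedure performs as well as the best joint measurement of all the copies. The fact is due to Brody and Meister \cite{BM} and Ac\'{\i}n \emph{et al.}\ \cite{Acin}, and Dolinar's optical receiver \cite{Dolinar} is a continuous-time predecessor. It extends to products of different pure states and can fail for mixed states \cite{Brandsen}.

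A chain of agents is in a similar position. Each private signal can be consulted only once, and only one bit about it survives. In both settings, all that matters is which pairs of false alarm and detection probabilities one binary test can attain. For two pure states, the receiver operating characteristic (ROC) is an arc of an ellipse \cite{BK}; see also \cite{MO}. A cosine signal has the same ROC.

The quantum literature starts from this ellipse, which the physics supplies. A classical signal can have any concave ROC, so it makes sense to ask whether other curves also make greedy behavior optimal. We know of no earlier answer in either setting.

\section{Problem Description}\label{sec:prob}
We use the model of \cite{RG} and its names Alexis, Blake, Chuck, \ldots, Norah for the $N$ agents. The state is $H=0$ with probability $p_0\in(0,1)$. Write $\P_h$ for probability given $H=h$. Agent $n$ sees a private signal $Y_n$ and the decisions $\Hhat_1,\ldots,\Hhat_{n-1}$, and she announces $\Hhat_n\in\{0,1\}$. Given $H$, the signals are independent copies of a signal $Y$. With positive costs $c_{10}$ and $c_{01}$, Norah's Bayes risk is
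\[
R_N=c_{10}p_0\,\P_0(\Hhat_N=1)+c_{01}(1-p_0)\,\P_1(\Hhat_N=0).
\]

Agent $n$ has an initial belief $q_n\in(0,1)$. She minimizes her own Bayes risk as though the prior were $q_n$ and all earlier agents shared that belief. She is \emph{accurate} if $q_n=p_0$. Accurate agents are \emph{team optimal} if they minimize $R_N$ over all decision rules, including rules that no belief would produce.

Let $L=f_{Y|H}(Y|1)/f_{Y|H}(Y|0)\in[0,\infty]$. We assume throughout that the signal is \emph{regular}: under $\P_0$, the law of $L$ has no atom in $(0,\infty)$ and gives positive probability to every open subinterval. This holds when the likelihood ratio increases strictly and continuously from $0$ to $\infty$ on an interval where both densities are positive. It is the setting in which every belief has a unique decision threshold, as in \cite{RG}. We allow \emph{conclusive} values, which reveal the state, and we denote their probabilities by
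\[
a_0=\P_0(L=0),\qquad a_1=\P_1(L=\infty).
\]

We represent a belief $q$ by its likelihood ratio threshold $c_{10}q/(c_{01}(1-q))$. If $t$ is the threshold of $p_0$, then $R_N$ is $c_{01}(1-p_0)$ times the \emph{normalized risk} $t\,\P_0(\Hhat_N=1)+\P_1(\Hhat_N=0)$.

\section{Belief Update and Decision Making}\label{sec:update}

\subsection{Alexis}
With threshold $t$, Alexis decides 1 when $L>t$. Her false alarm and detection probabilities are
\[
x(t)=\P_0(L>t),\qquad y(t)=\P_1(L>t).
\]
Two signals are \emph{equivalent} if they have the same $x$ and $y$. Both functions are continuous and strictly decreasing, with values in $(0,1)$. Put $J=y-x$. As Stieltjes measures,
\begin{equation}
dy=t\,dx,\qquad dJ=(t-1)\,dx.
\label{eq:slope}
\end{equation}
Thus the ROC has slope $t$ at $(x(t),y(t))$. The function $J$ increases strictly from $a_0$ on $(0,1]$ and decreases strictly to $a_1$ on $[1,\infty)$.

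\subsection{Blake}
If Blake's initial threshold is $t$, then after seeing decision 0 or 1 he updates it to
\begin{equation}
T_0(t)=t\,\frac{1-x(t)}{1-y(t)}\qquad\text{or}\qquad T_1(t)=t\,\frac{x(t)}{y(t)},
\label{eq:T}
\end{equation}
respectively. Since $y>x$, $y>tx$, and $1-y<t(1-x)$,
\begin{equation}
T_1(t)<\min(1,t),\qquad T_0(t)>\max(1,t).
\label{eq:over}
\end{equation}
The comparison with 1 is the overturning principle of \cite{SS}.

Exchanging the names of the hypotheses replaces $t$ by $1/t$ and $(x,y)$ by $(1-y,1-x)$. We call this operation \emph{reflection} and use it to avoid repeating arguments. A signal is \emph{symmetric} if it is equivalent to its reflection.

\subsection{Chuck and Later Agents}
Each later agent applies $T_{\Hhat_1},T_{\Hhat_2},\ldots$ in turn to her own initial threshold. When all agents start from $t$, the threshold after a history $\mathbf h$ is $t\,\P_0(\mathbf h)/\P_1(\mathbf h)$. By \eqref{eq:over},
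\begin{equation}
\P_1(\mathbf h)>t\,\P_0(\mathbf h)\ \text{ if $\mathbf h$ ends in 1},\qquad
\P_1(\mathbf h)<t\,\P_0(\mathbf h)\ \text{ if $\mathbf h$ ends in 0}.
\label{eq:hist}
\end{equation}
For these agents, let $x_n(t)=\P_0(\Hhat_n=1)$, $y_n(t)=\P_1(\Hhat_n=1)$, and $J_n=y_n-x_n$. The function $J_n$ is continuous, and $J_1=J$. It is also positive: sum the first inequality in \eqref{eq:hist} if $t\ge1$, and the second if $t\le1$.

\section{Optimality of the True Prior}\label{sec:opt}
Let the true threshold be $t$. Suppose that Alexis uses threshold $s$ and her $n=N-1$ successors are accurate. Their rules do not depend on $s$, so the normalized risk is a constant plus $tAx(s)-By(s)$, where
\[
A=x_n(T_1(t))-x_n(T_0(t)),\qquad B=y_n(T_1(t))-y_n(T_0(t)).
\]
By \eqref{eq:slope}, its differential is $(tA-sB)\,dx(s)$. Near $s=t$, the risk is therefore strictly increasing in $s$ if $B>A$ and strictly decreasing if $B<A$. Hence $q_1=p_0$ can be a local minimizer only if $A=B$, that is,
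\begin{equation}
J_n(T_0(t))=J_n(T_1(t)).
\tag{$E_n$}
\end{equation}
The successors must have the same sum of error probabilities whichever decision Alexis makes.

When $(E_n)$ is required for every $t$, it becomes a functional equation for the ROC. It ties each point of the curve to two other points whose locations depend on the curve itself. We obtain three results from it.

First, $(E_1)$ and $(E_2)$ together force the signal to be equivalent to a cosine signal (Theorem~\ref{thm:rigid}). So if an accurate Alexis is best for both Blake and Chuck at every prior, then accurate agents are team optimal in chains of every length. Team optimality at every prior for any single $N\ge3$ has the same consequence.

Second, if $a_0=a_1=0$, then no $(E_n)$ holds for all $t$ (Theorem~\ref{thm:none}). For every $N\ge2$, a wrong belief for Alexis then helps Norah on an open set of priors. If $x$ is real analytic, as it is for Gaussian or logistic noise, the exceptional priors are isolated.

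Third, $(E_1)$ alone has solutions other than cosine signals, and for some of them two accurate agents are team optimal at every prior (Theorem~\ref{thm:two}). With such a signal Alexis never has to choose between being right and helping Blake, but she sometimes has to choose between being right and helping Chuck.

\section{Example: Cosine Likelihoods}\label{sec:ex}
For the signal \eqref{eq:cos}, the test $Y>\pi/4-\xi$ with $0<\xi<\pi/2-\theta$ has
\begin{equation}
x=\sin^2\xi,\qquad y=\sin^2(\xi+\theta),\qquad
t=\frac{\sin(2\xi+2\theta)}{\sin2\xi}=\cos2\theta+\sin2\theta\cot2\xi .
\label{eq:roc}
\end{equation}
Here $t$ decreases strictly from $\infty$ to $0$. The signal is regular and symmetric, with $a_0=a_1=\sin^2\theta$.

To see why it is special, define for any regular signal the angle
\[
\Theta(t)=\arcsin\sqrt{y(t)}-\arcsin\sqrt{x(t)} .
\]
Its cosine is the Bhattacharyya coefficient $\sqrt{xy}+\sqrt{(1-x)(1-y)}$ of Alexis's decision, so $\Theta$ measures how informative that decision is. From \eqref{eq:slope} and \eqref{eq:T},
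\begin{equation}
T_0(t)T_1(t)=t^2\,\frac{x(1-x)}{y(1-y)},\qquad
d\Theta=\frac{\sqrt{T_0(t)T_1(t)}-1}{2\sqrt{x(1-x)}}\,dx .
\label{eq:angle}
\end{equation}
For a cosine signal, $T_0(t)T_1(t)=1$ and $\Theta(t)=\theta$ for all $t$. Every threshold is equally informative, so an agent loses nothing by choosing the one that makes her most often right. With unit costs, accurate agents attain the minimum possible risk
\[
R_N=\tfrac12\Big(1-\sqrt{1-4p_0(1-p_0)\cos^{2N}\theta}\Big).
\]

The angle also shows which way Alexis should lean for other symmetric signals. For them, $J(t)$ is a decreasing function of $|\log t|$. So when $N=2$ and Blake is accurate, $B-A$ has the sign of $T_0(t)T_1(t)-1$. By \eqref{eq:angle}, Alexis helps Blake by moving her threshold slightly in the direction that increases $\Theta$.

For symmetric additive noise with density $f$ and distribution function $F$, let the shift be $\delta>0$ and the test be $Y>\lambda$. Then
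\[
T_0(t)T_1(t)=\frac{I(\lambda-\delta)}{I(\lambda)},\qquad I=\frac{f^2}{F(1-F)}.
\]
The function $I$ is the Fisher information of a one-bit quantizer. For cosine noise it is constant, a property known in distributed estimation \cite{CV}. For Gaussian noise it decreases in $|w|$, and Alexis should be open minded, in agreement with \cite{RG,Seo}. For the parabolic density $f(w)=\frac34(1-w^2)$ on $[-1,1]$ and $\delta<2$, we get $I(w)=9/(4-w^2)$, which increases in $|w|$. Then, whenever $t\ne1$, Alexis helps Blake by being slightly \emph{closed minded}: she should move her threshold away from 1.

\section{Conclusion}\label{sec:conc}
Among regular signals, being right and being informative always agree only for cosine signals. The ellipse of pure-state quantum detection can thus be recovered from a requirement with no physical content, namely that selfish Bayesian agents be optimal advisers. The third agent is essential to this characterization.

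Regularity cannot simply be dropped. If a signal either reveals the state or says nothing, with probabilities that do not depend on the state, then accurate agents are again team optimal. We have not classified irregular signals. We also leave open whether optimality of the true prior among beliefs, rather than among all rules, forces cosine noise when it is assumed for only one $N\ge3$.

\appendices

\section{Signals for Which the True Prior Is Optimal}
The first lemma is the classical counterpart of the result of \cite{BM,Acin}. We prove it through the standard Bhattacharyya bound \cite{Kailath}.

\begin{lemma}\label{lem:cos}
For a cosine signal, accurate agents are team optimal for all $N$ and $t$, with normalized risk
\[
V_N(t)=\tfrac12\Big(1+t-\sqrt{(1+t)^2-4t\cos^{2N}\theta}\Big).
\]
Moreover, for $v<1<u$ and any $n\ge1$, we have $J_n(u)=J_n(v)$ if and only if $uv=1$.
\end{lemma}
\begin{IEEEproof}
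By \eqref{eq:roc} and the Neyman--Pearson lemma, any binary test of $Y$ with false alarm and detection probabilities $(x',y')$ has $|\arcsin\sqrt{y'}-\arcsin\sqrt{x'}|\le\theta$. Its Bhattacharyya coefficient is therefore at least $\cos\theta$, with equality for every threshold in $(0,\infty)$.

Fix arbitrary rules. For $\mathbf h\in\{0,1\}^N$, put $A_{\mathbf h}=t\,\P_0(\mathbf h)$ and $B_{\mathbf h}=\P_1(\mathbf h)$. Summing over one decision at a time, starting with the last, gives $\sum\sqrt{A_{\mathbf h}B_{\mathbf h}}\ge\sqrt t\cos^N\theta$. The plane vector $(|A_{\mathbf h}-B_{\mathbf h}|,\,2\sqrt{A_{\mathbf h}B_{\mathbf h}})$ has length $A_{\mathbf h}+B_{\mathbf h}$, so the triangle inequality gives
\[
\Big(\sum|A_{\mathbf h}-B_{\mathbf h}|\Big)^2+4t\cos^{2N}\theta\le(1+t)^2 .
\]
The normalized risk is at least $\sum\min(A_{\mathbf h},B_{\mathbf h})=\frac12(1+t-\sum|A_{\mathbf h}-B_{\mathbf h}|)\ge V_N(t)$.

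For accurate agents every step is an equality. They use threshold tests, and by \eqref{eq:hist} their risk is $\sum\min(A_{\mathbf h},B_{\mathbf h})$. Also, $T_1(s)=1/T_0(s)$, and symmetry then gives $T_0(1/s)=T_0(s)$. By induction on $N$, the ratio $A_{\mathbf h}/B_{\mathbf h}$ takes only two values, which are reciprocal. The vectors above are therefore parallel.

Finally, the line $s\mapsto s\,x_n(t)+1-y_n(t)$ lies above $V_n$ and touches it at $s=t$. It is thus the tangent line, and $x_n$ and $y_n$ are determined by $V_n$. Hence $J_n$ is the function $J$ of the cosine signal with parameter $\arccos(\cos^n\theta)$. This is a strictly decreasing function of $|\log t|$.
\end{IEEEproof}

\begin{theorem}\label{thm:rigid}
For a regular signal and fixed positive costs, the following are equivalent.
\begin{itemize}
\item[(a)] The signal is equivalent to a cosine signal.
\item[(b)] Accurate agents are team optimal for all $N$ and $p_0$.
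\item[(c)] For all $N$ and $p_0$, the beliefs $q_1=\cdots=q_N=p_0$ minimize $R_N$ among all beliefs.
\item[(d)] For $N\in\{2,3\}$ and all $p_0$, the belief $q_1=p_0$ is a local minimizer of $R_N$ when the other agents are accurate.
\item[(e)] For some $N\ge3$, accurate agents are team optimal for all $p_0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:cos} shows that (a) implies (b). Clearly (b) implies (c) and (e), and (c) implies (d). Each of (d) and (e) implies the following property:
\begin{quote}
$(*)$\quad $(E_1)$ and $(E_2)$ hold for all sufficiently large and all sufficiently small $t$, and some $(E_m)$ holds for all $t$.
\end{quote}
For (d) this follows from Section~\ref{sec:opt}. Under (e), that section gives $(E_{N-1})$ for all $t$. Moreover, for $k\in\{2,3\}$, the last $k$ agents must be team optimal conditionally on an initial run of $N-k$ zeros. The threshold after this run is continuous in $t$ and at least $t$, so it takes all large values. This gives $(E_{k-1})$ for large thresholds, and runs of ones give it for small thresholds. It remains to deduce (a) from $(*)$.

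\emph{Step 1: Extreme thresholds.}
As $t\to\infty$, we have $J(T_0(t))\to a_1$, while $J(T_1(t))>a_0$. So $(E_1)$ gives $a_1\ge a_0$. By reflection, $a_0=a_1=:a<1$. Then $J(T_1(t))\to a$ and $T_1(t)<1$ force $T_1(t)\to0$. Since $T_0(t)/t\to1/(1-a)$, we get $T_0(t)T_1(t)<t$ for large $t$. Together with its reflection, this gives
\begin{equation}
(t-1)\big(t-T_0(t)T_1(t)\big)>0\quad\text{for all large and all small } t.
\label{eq:sign}
\end{equation}

\emph{Step 2: A formula for $J_2$.}
For $a<j<J(1)$, let $v(j)<1<u(j)$ be the two solutions of $J=j$, and put
\[
\Delta(j)=x(v)-x(u)=y(v)-y(u).
\]
By \eqref{eq:slope},
\[
\Delta'(j)=-\frac1{1-v}-\frac1{u-1}=-\frac{u-v}{(u-1)(1-v)} .
\]
As $j$ grows, $u$ and $v$ move toward 1, so $\Delta$ is strictly concave.

If $(E_1)$ holds at $t$, then $(T_0(t),T_1(t))=(u(j),v(j))$ for some $j=j(t)$. Solving \eqref{eq:T} for $x$ and $y$ gives
\begin{equation}
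y(t)=\frac{u-t}{u-v},\qquad x(t)=\frac{uv/t-v}{u-v},\qquad J(t)=\frac{u+v-t-uv/t}{u-v}.
\label{eq:solve}
\end{equation}
Conditioning on the first decision gives $y_2(t)=y(u)+y(t)\Delta(j)$ and $x_2(t)=x(u)+x(t)\Delta(j)$. Hence
\begin{equation}
J_2(t)=j+J(t)\Delta(j),\qquad
1+J(t)\Delta'(j)=\frac{(t-1)(t-uv)}{t(u-1)(1-v)},
\label{eq:J2}
\end{equation}
where the second identity uses \eqref{eq:solve}.

\emph{Step 3: The two ends of the ROC are reflections of each other.}
Let $t$ be large, and let $t'<1$ satisfy $J(t')=J(t)$. Then $t'\to0$ as $t\to\infty$. By continuity, $t=T_0(\tau)$ for some $\tau$ at which $(E_1)$ and $(E_2)$ hold. The first condition gives $t'=T_1(\tau)$, and the second gives $J_2(t)=J_2(t')$.

By \eqref{eq:J2}, the concave function $j\mapsto j+J(t)\Delta(j)$ takes the same value at $j(t)$ and $j(t')$. By \eqref{eq:sign} and \eqref{eq:J2}, its derivative is positive at both points. Therefore $j(t)=j(t')$, and \eqref{eq:solve} holds for $t$ and $t'$ with the same $u$ and $v$. Now $J(t)=J(t')$ and $t\ne t'$ give $tt'=uv$. Substituting in \eqref{eq:solve},
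\begin{equation}
x(t')=1-y(t),\qquad y(t')=1-x(t).
\label{eq:mirror}
\end{equation}
This holds for all large $t$. The map $(x,y)\mapsto(1-y,1-x)$ inverts slopes, and the ROC has slopes $t$ and $t'$ at these two points. Hence $t'=1/t$ and $uv=1$.

\emph{Step 4: Continuation to all thresholds.}
By Step 3 and continuity, there is a smallest $U\ge1$ such that $T_0(t)T_1(t)=1$ on $\Omega=(0,1/U]\cup[U,\infty)$. By \eqref{eq:angle}, $\Theta$ is constant on each of these two intervals. By \eqref{eq:mirror}, the two constants agree. Call their value $\theta\in(0,\pi/2)$. Writing $x=\sin^2\xi$, the equations $\Theta(t)=\theta$ and $T_0(t)T_1(t)=1$ become \eqref{eq:roc}. So on $\Omega$, the functions $x$ and $y$ are those of the cosine signal with parameter $\theta$.

For $t\in\Omega$, the updates are reciprocal, so \eqref{eq:over} gives $T_0(t)>U$ and $T_1(t)<1/U$. Thresholds that start in $\Omega$ therefore stay there, and $J_m$ agrees on $\Omega$ with that of the cosine signal. Suppose that $U>1$. By continuity, both updates lie in $\Omega$ for all $t$ near $U$ or $1/U$. For such $t$, $(E_m)$ and Lemma~\ref{lem:cos} give $T_0(t)T_1(t)=1$. This contradicts the minimality of $U$. Hence $U=1$, which proves (a).
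\end{IEEEproof}

\section{Signals Without Conclusive Values}
\begin{theorem}\label{thm:none}
Let the signal be regular with $a_0=a_1=0$. Let $N\ge2$, and let agents $2,\ldots,N$ be accurate. Then there is a nonempty open set of priors for which $q_1=p_0$ is not a local minimizer of $R_N$. If $x$ is real analytic, this set can be chosen so that its complement has no accumulation point in $(0,1)$.
\end{theorem}
\begin{IEEEproof}
Put $n=N-1$. The function $J_n(T_0(t))-J_n(T_1(t))$ is continuous, and it is analytic if $x$ is. It suffices to show that it is not identically zero. Suppose that $(E_n)$ holds for all $t$. We will cover the range of $\log J$, which is a half-line, by intervals of finite total length.

Let $\Phi(t)=T_1(t)$ for $t\ge1$ and $\Phi(t)=T_0(t)$ for $t<1$. Put
\[
d(t)=\min(t,1/t),\qquad \nu(t)=d(\Phi(t)),\qquad \chi(j)=1-(1-j)^n .
\]
Constants may depend on $n$ and on the signal. For $t\ge2$ we have $y\le2J$, so $tx(t)=\nu(t)y(t)\le2\nu(t)J(t)$. For $t\le s\le2t$, \eqref{eq:slope} then gives
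\begin{equation}
0\le J(t)-J(s)\le y(t)-y(s)\le 2t\,x(t)\le4\nu(t)J(t).
\label{eq:slow}
\end{equation}

Start $n$ agents from a common threshold $\tau\in\{t,T_0(t)\}$, and let $Z$ be the event that they all decide 0. Since $a_1=0$, we have $T_0(t)/t\to1$ as $t\to\infty$. So for large $t$, all thresholds used along $Z$ lie in $[t,2t]$. Hence $\P_0(Z^c)\le nx(t)$ and, by \eqref{eq:slow}, $\P_1(Z)=(1-J(t))^n+O(tx(t))$. By \eqref{eq:hist},
\[
\P_1(Z^c,\ \Hhat_n=0)\le\tau\,\P_0(Z^c)\le2nt\,x(t).
\]
Since $J_n=1-\P_0(\Hhat_n=1)-\P_1(\Hhat_n=0)$ and $\chi(j)\ge j$, we obtain
\begin{equation}
J_n(\tau)=\chi(J(t))\big(1+O(\nu(t))\big)\qquad\text{for }\tau\in\{t,T_0(t)\},\ t\to\infty .
\label{eq:tail}
\end{equation}
In particular, $J_n(T_1(t))=J_n(T_0(t))\to0$. As $J_n$ is continuous and positive and $T_1(t)<1$, it follows that $\nu(t)=T_1(t)\to0$. By reflection, $\nu(t)\to0$ also as $t\to0$, and \eqref{eq:tail} holds as $t\to0$ for $\tau\in\{t,T_1(t)\}$.

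Applying these estimates to the two sides of $(E_n)$ gives, at both ends of $(0,\infty)$,
\[
\chi(J(\Phi(t)))\big(1+O(\nu(\Phi(t)))\big)=\chi(J(t))\big(1+O(\nu(t))\big).
\]
Take logarithms, and use $j\chi'(j)/\chi(j)\to1$ as $j\to0$. This gives the first inequality below, and \eqref{eq:slow} and its reflection give the second:
\begin{align}
|\log J(\Phi(t))-\log J(t)|&\le C\big(\nu(t)+\nu(\Phi(t))\big),\label{eq:jump}\\
|\log J(s)-\log J(t)|&\le C\nu(t)\quad\text{if } 1\le t\le s\le2t\ \text{ or }\ t/2\le s\le t<1.\label{eq:block}
\end{align}
After enlarging $C$, they hold for all $t$. Indeed, for $t$ in a compact subset of $(0,\infty)$, the left sides are bounded and $\nu(t)$ is bounded away from zero.

Let $G=\{s:\nu(s)\le2d(s)\}$. Given any $t_0$, put $t_{i+1}=\Phi(t_i)$ and $d_i=d(t_i)$, so that $\nu(t_i)=d_{i+1}$. Since $0<d_i\le1$, there is a first $k\ge1$ with $d_{k+1}\le2d_k$. Then $t_k\in G$. The terms $d_1,\ldots,d_k$ at least double at each step, so $d_1+\cdots+d_{k+1}\le4d_k$. Summing \eqref{eq:jump} gives $|\log J(t_0)-\log J(t_k)|\le8Cd_k$. Thus the intervals
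\[
[\log J(s)-8Cd(s),\ \log J(s)+8Cd(s)],\qquad s\in G,
\]
cover the range of $\log J$.

Group the points $s\in G$ according to whether $s\ge1$ and according to the integer $l\ge0$ with $2^{-l-1}<d(s)\le2^{-l}$. By \eqref{eq:block}, $\log J$ varies by at most $2C\,2^{-l}$ within a group. The intervals of one group therefore lie in a single interval of length $18C\,2^{-l}$. These lengths have a finite sum, which is the desired contradiction.
\end{IEEEproof}

\section{Other Signals That Are Optimal for Two Agents}
We perturb the cosine signal with $\theta=\pi/2-\gamma$. The linearization of $(E_1)$ has solutions that oscillate in $\log t$ and decay toward the ends of the ROC. A fixed point argument turns one of them into an exact solution.

In this appendix, $O(\cdot)$, $o(\cdot)$, and $\sim$ refer to $\gamma\to0$ and are uniform in all other variables. Statements about derivatives of locally Lipschitz functions hold almost everywhere.

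\begin{lemma}\label{lem:build}
For every small $\gamma>0$ there is a regular signal, not equivalent to a cosine signal, that satisfies $(E_1)$ for all $t$ and has $a_0=a_1=\cos^2\gamma$. Its function $x$ is locally Lipschitz, and
\begin{equation}
-x'(t)\sim\frac{2\gamma^2}{(1+t)^3},\qquad T_1(t)=O(\gamma^2),\qquad 1/T_0(t)=O(\gamma^2).
\label{eq:dens}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\epsilon=\sin^2\gamma$. For a function $\phi$ on $[0,\epsilon]$, write $D\phi(r)=r\phi'(r)$ and $\bar\phi(r)=r^{-1}\int_0^r\phi$.

\emph{Step 1: The linear solution.}
Let $\ell=\log(1/\epsilon)$. For small $\gamma$, the map $w\mapsto2\pi i+\log\frac{2+w/\ell}{1+w/\ell}$ sends the closed unit disc about $\log2+2\pi i$ into itself. By Brouwer's theorem it has a fixed point $w$. Put $z=w/\ell$ and $\sigma=\operatorname{Re}z$. Then
\[
\epsilon^z=\frac{1+z}{2+z},\qquad z\to0,\qquad \epsilon^z\to\tfrac12,\qquad \epsilon^\sigma\to\tfrac12,\qquad \sigma>0,\qquad \operatorname{Im}z>0 .
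\]
For $b\in[-1,1]$, let $\phi_b(r)=\gamma\operatorname{Re}[(b+i)r^z]$, with $\phi_b(0)=0$. It satisfies
\begin{equation}
\phi_b(r)=\phi_b(\epsilon r)+\bar\phi_b(\epsilon r),\qquad D\phi_b(r)=o(\gamma r^\sigma).
\label{eq:lin}
\end{equation}
Let $\mathcal G$ be the set of $g\in C[0,\epsilon]$ that are locally Lipschitz on $(0,\epsilon]$ and satisfy $|g(r)|\le\gamma r^{2\sigma}$ and $|Dg(r)|\le10\gamma r^\sigma$. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. For $(b,g)\in[-1,1]\times\mathcal G$, put $\phi=\phi_b+g$. Then
\begin{equation}
|\phi|,\,|\bar\phi|\le3\gamma r^\sigma,\qquad |D\phi|\le11\gamma r^\sigma,\qquad |D\bar\phi|=|\phi-\bar\phi|\le6\gamma r^\sigma .
\label{eq:phib}
\end{equation}

\emph{Step 2: Two arcs.}
For each choice of sign, solve
\begin{equation}
\zeta_\pm'(\xi)=-e^{\pm\phi(\rho_\pm)},\qquad \rho_\pm=\tan\xi\,\tan\zeta_\pm,\qquad \zeta_\pm(0)=\gamma,\qquad 0\le\xi\le2\gamma/3 .
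\label{eq:ode}
\end{equation}
On the rectangle $[0,2\gamma/3]\times[\gamma/4,\gamma]$ we have $\tan\xi\tan\zeta<\epsilon$. There the right side is continuous, equals $-1+O(\gamma)$, and is Lipschitz in $\zeta$ uniformly in $(b,g)$, by \eqref{eq:phib}. So the solutions exist, are unique, depend continuously on $(b,g)$, and satisfy $\zeta_\pm=\gamma-\xi+O(\gamma\xi)$.

The two halves of the ROC will be
\begin{equation}
(x,1-y)=(\sin^2\xi,\ \sin^2\zeta_+)\qquad\text{and}\qquad (x,1-y)=(\sin^2\zeta_-,\ \sin^2\xi).
\label{eq:arcs}
\end{equation}
Their slopes $dy/dx$ are $u_+$ and $1/u_-$, respectively, where $u_\pm=e^{\pm\phi(\rho_\pm)}\sin2\zeta_\pm/\sin2\xi$. By \eqref{eq:phib}, the derivative of $\phi(\rho_\pm)$ in $\xi$ is $O(\gamma)(1/\xi+1/\zeta_\pm)$. Hence
\begin{equation}
u_\pm\sim\frac{\zeta_\pm}{\xi},\qquad \frac{d\log u_\pm}{d\xi}\sim-\Big(\frac1\xi+\frac1{\zeta_\pm}\Big).
\label{eq:mono}
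\end{equation}

\emph{Step 3: Pairing points with equal $J$.}
Let $\psi_\pm=2(\epsilon-\sin^2\xi-\sin^2\zeta_\pm)/\sin^22\gamma$. This is the same increasing affine function of $y-x$ on both arcs. Put $\xi=\frac12\omega\sin2\gamma$ for $0<\omega\le2\epsilon$, and let $E(\omega)=\gamma^2\omega^{2\sigma}$. In this range,
\[
\zeta_\pm=\gamma(1+O(\omega)),\qquad \rho_\pm=\epsilon\omega(1+O(\omega)),\qquad
\omega\le(2\epsilon)^{1-2\sigma}\omega^{2\sigma}=O(E(\omega)).
\]
Using \eqref{eq:phib} and \eqref{eq:ode}, we obtain
\begin{align*}
\log u_\pm&=-\log\omega\pm\phi(\epsilon\omega)+O(E(\omega)),\\
\frac{d\log u_\pm}{d\log\omega}&=-1\pm D\phi(\rho_\pm)+O(E(\omega)),\\
\frac{d\psi_\pm}{d\omega}&=\frac{e^{\pm\phi(\rho_\pm)}\sin2\zeta_\pm-\sin2\xi}{\sin2\gamma}=1\pm\phi(\epsilon\omega)+O(E(\omega)),\\
\psi_\pm&=\omega\big(1\pm\bar\phi(\epsilon\omega)+O(E(\omega))\big).
\end{align*}
For each $\psi\in(0,3\epsilon/2]$, there are therefore unique $\omega_\pm\in(0,2\epsilon]$ with $\psi_\pm(\omega_\pm)=\psi$, and $\omega_\pm=\psi(1+O(\gamma\psi^\sigma))$. By \eqref{eq:phib}, replacing $\omega_\pm$ by $\psi$ inside $\phi$ and $\bar\phi$ costs $O(E(\psi))$. Regarding $u_\pm$ as functions of $\psi$, we get
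\begin{align}
\log u_\pm&=-\log\psi\pm\big[\phi(\epsilon\psi)+\bar\phi(\epsilon\psi)\big]+O(E(\psi)),\label{eq:val}\\
\Big|\frac{d\log u_\pm}{d\log\psi}+1\Big|&\le(11+6+o(1))\,\gamma(\epsilon\psi)^\sigma\le9\gamma\psi^\sigma .\label{eq:der}
\end{align}
Let $r=(u_+u_-)^{-1/2}$. Then $r=\psi(1+O(E(\psi)))$ and $d\log r/d\log\psi=1+O(\gamma)$. So $r$ increases with $\psi$ and takes every value in $(0,\epsilon]$. Define
\begin{equation}
\hat\phi(r)=\tfrac12\log(u_+/u_-),\qquad \hat\phi(0)=0,\qquad \hat g=\hat\phi-\phi_b .
\label{eq:hat}
\end{equation}
By \eqref{eq:lin} and \eqref{eq:val}, $\hat g(r)=g(\epsilon r)+\bar g(\epsilon r)+O(E(r))$. Thus
\[
|\hat g(r)|\le\big(2\epsilon^{2\sigma}+o(1)\big)\gamma r^{2\sigma}=\big(\tfrac12+o(1)\big)\gamma r^{2\sigma}.
\]
By \eqref{eq:lin} and \eqref{eq:der}, $|D\hat g(r)|\le(9+o(1))\gamma r^\sigma$. Hence $\hat g\in\mathcal G$ for small $\gamma$.

We obtained $\hat g$ from $\phi$ and $\zeta_\pm$ by composition and by inverting strictly increasing continuous functions. So each value $\hat g(r)$ depends continuously on $(b,g)$. Since $\mathcal G$ is equicontinuous, $\hat g$ depends continuously on $(b,g)$ in the uniform norm.

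\emph{Step 4: Making the arcs meet.}
Let $\xi_\pm\sim\gamma/2$ be the unique solution of $\zeta_\pm(\xi)=\xi$. It depends continuously on $(b,g)$. By \eqref{eq:ode},
\[
\zeta_\pm(\gamma/2)-\gamma/2=\mp\int_0^{\gamma/2}\phi(\rho_\pm)\,d\xi+O(\gamma^3).
\]
At $\xi=\eta\gamma$ we have $\rho_\pm/\epsilon\to\eta(1-\eta)$. Hence $\rho_\pm^z\to1/2$ and $\rho_\pm^{2\sigma}\to1/4$, uniformly for $\eta$ in compact subsets of $(0,1/2]$. On such sets, $|\phi(\rho_\pm)/\gamma-b/2|\le1/4+o(1)$, and $|\phi|\le3\gamma$ everywhere. For $b=1$, the integral is therefore at least $(1/8-o(1))\gamma^2$, which gives $\xi_+<\gamma/2<\xi_-$. For $b=-1$, these inequalities are reversed.

Let $\hat b$ be the point of $[-1,1]$ nearest to $b+\xi_+-\xi_-$. The map $(b,g)\mapsto(\hat b,\hat g)$ is a continuous map of the compact convex set $[-1,1]\times\mathcal G$ into itself. By Schauder's theorem it has a fixed point. The preceding inequalities exclude $b=\pm1$, so at the fixed point $\xi_+=\xi_-$ and $\hat\phi=\phi$.

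\emph{Step 5: The signal.}
Take the arcs \eqref{eq:arcs} for $0\le\xi\le\xi_+$. They end at the same point with the same slope $e^{\phi(\rho_+)}$. They form the graph of a function $y=Q(x)$ from $(0,1-\epsilon)$ to $(\epsilon,1)$. By \eqref{eq:mono}, $Q'$ decreases strictly and continuously from $\infty$ to $0$. Let $Y$ be uniform on $(-1,0)$ under $H=0$. Under $H=1$, let it have density $Q'(-w)$ at $w\in(-\epsilon,0)$ and density $1-\epsilon$ on $(0,1)$. This signal is regular, its ROC is the graph of $Q$, and $a_0=a_1=1-\epsilon$.

At any point of either arc with $\xi>0$, let $\rho\in(0,\epsilon)$ be the corresponding value of $\rho_\pm$. Equations \eqref{eq:T} and \eqref{eq:angle} give $T_1(t)/T_0(t)=\rho^2$ and $T_0(t)T_1(t)=e^{2\phi(\rho)}$. Thus
\[
T_0(t)=e^{\phi(\rho)}/\rho,\qquad T_1(t)=\rho\,e^{\phi(\rho)} .
\]
Since $\phi=\hat\phi$, these are the slopes $u_+$ and $1/u_-$ that \eqref{eq:hat} pairs at $r=\rho$. The two points have the same $\psi$ and hence the same $J$. This proves $(E_1)$, as well as the last two estimates in \eqref{eq:dens}.

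As $r\to0$ with $\gamma$ fixed, $g(r)/r^\sigma\to0$, while $\phi_b(r)/r^\sigma$ oscillates with amplitude at least $\gamma$. All small values of $\rho$ occur on the arcs. So $T_0(t)T_1(t)$ is not identically 1, and the signal is not equivalent to a cosine signal.

Finally, \eqref{eq:mono} shows that $t$ is a locally bi-Lipschitz function of $\xi$ on each arc. On the first arc it gives $\xi\sim\gamma/(1+t)$ and $-dt/d\xi\sim\gamma/\xi^2$, while $dx/d\xi\sim2\xi$. Hence $-x'(t)\sim2\xi^3/\gamma\sim2\gamma^2(1+t)^{-3}$. On the second arc, $\zeta_-\sim\gamma/(1+t)$, $dt/d\xi\sim\gamma/\zeta_-^2$, and $-dx/d\xi\sim2\zeta_-$, with the same result.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
There are uncountably many inequivalent regular signals, none equivalent to a cosine signal, for which two accurate agents are team optimal for every $p_0$. For each of them, when $N=3$ there is a prior at which the true beliefs do not minimize $R_3$.
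\end{theorem}
\begin{IEEEproof}
Take the signals of Lemma~\ref{lem:build}. Different values of $\gamma$ give different values of $a_0$. We show that the stationary point provided by $(E_1)$ is a global minimum when $\gamma$ is small.

Fix a threshold $s$, and put $u=T_0(s)$, $v=T_1(s)$, and $\mu=-x'$. For $\kappa>0$, define
\[
A_\kappa=\int_{\kappa v}^{\kappa u}\mu(\tau)\,d\tau,\qquad
B_\kappa=\int_{\kappa v}^{\kappa u}\tau\mu(\tau)\,d\tau,\qquad S(\kappa)=B_\kappa/A_\kappa .
\]
By $(E_1)$, $S(1)=1$. We claim that
\begin{equation}
S(\kappa)<\kappa\ \text{ for }\kappa>1,\qquad S(\kappa)>\kappa\ \text{ for }\kappa<1 .
\label{eq:cross}
\end{equation}
Let $\kappa\ge1$, $U=\kappa u$, and $V=\kappa v$. By \eqref{eq:dens}, $(1+U)/(1+V)\ge(1+u)/(1+v)\to\infty$. Integrating the density in \eqref{eq:dens} therefore gives $A_\kappa\sim\gamma^2(1+V)^{-2}$ and $B_\kappa\sim\gamma^2(1+2V)(1+V)^{-2}$. Dropping negative terms from the derivative,
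\[
\frac{d\log S}{d\log\kappa}\le\frac{U^2\mu(U)}{B_\kappa}+\frac{V\mu(V)}{A_\kappa}=\frac{2V}{1+V}+o(1).
\]
This is less than 1 while $V\le1/2$, so $S(\kappa)<\kappa$ for $1<\kappa\le1/(2v)$. For $V\ge1/2$, the estimate $S\sim1+2V$ gives $S(\kappa)\le5V=5v\kappa<\kappa$. The reflected signal has $\tau^{-3}\mu(1/\tau)$ in place of $\mu(\tau)$ and also satisfies \eqref{eq:dens} and $(E_1)$. Applying the same argument to it proves \eqref{eq:cross} for $\kappa<1$.

Now let $t$ be the true threshold. Let $K(\pi_0,\pi_1)$ be the minimum of $\pi_0\P_0(\Hhat=1)+\pi_1\P_1(\Hhat=0)$ over all tests of one signal. The function $K$ is continuous and concave. For positive arguments its gradient is $(x(\tau),1-y(\tau))$, where $\tau=\pi_0/\pi_1$. If Alexis uses any test with false alarm and detection probabilities $(\alpha,\beta)$, then Blake's best reply has normalized risk
\[
K(t\alpha,\beta)+K\big(t(1-\alpha),1-\beta\big).
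\]
This expression is concave in $(\alpha,\beta)$ and is unchanged when Alexis's outputs are swapped. It is largest for the two constant tests, because Blake can always ignore her. By the Neyman--Pearson lemma, every attainable pair lies in the closed convex hull of the pairs of threshold tests, swapped threshold tests, and constant tests. So it suffices to minimize over thresholds $s\in(0,\infty)$.

With $\kappa=t/s$, Blake's best thresholds are $\kappa u$ and $\kappa v$. The differential of the risk in $s$ is
\[
(tA_\kappa-sB_\kappa)\,dx(s)=sA_\kappa\big(\kappa-S(\kappa)\big)\,dx(s).
\]
Since $x$ is decreasing, \eqref{eq:cross} shows that the risk decreases for $s<t$ and increases for $s>t$. Its minimum is at $s=t$, where both agents act as accurate agents do. This proves team optimality for $N=2$.

The signal violates (a) of Theorem~\ref{thm:rigid}, so it violates (d). The failure cannot occur at $N=2$, so it occurs at $N=3$.
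\end{IEEEproof}

\begin{thebibliography}{14}
\bibitem{Banerjee} A.~V. Banerjee, ``A simple model of herd behavior,'' \emph{Quart. J. Econ.}, vol.~107, no.~3, pp.~797--817, 1992.
\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{J. Polit. Econ.}, vol.~100, no.~5, pp.~992--1026, 1992.
\bibitem{SS} L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of observational learning,'' \emph{Econometrica}, vol.~68, no.~2, pp.~371--398, 2000.
\bibitem{SST} L.~Smith, P.~N. S{\o}rensen, and J.~Tian, ``Informational herding, optimal experimentation, and contrarianism,'' \emph{Rev. Econ. Stud.}, vol.~88, no.~5, 2021.
\bibitem{RG} J.~B. Rhim and V.~K Goyal, ``Social teaching: Being informative vs.\ being right in sequential decision making,'' arXiv:1212.6592, 2012.
\bibitem{Seo} D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K Goyal, and L.~R. Varshney, ``Beliefs in decision-making cascades,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019; arXiv:1812.04419.
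\bibitem{BM} D.~Brody and B.~Meister, ``Minimum decision cost for quantum ensembles,'' \emph{Phys. Rev. Lett.}, vol.~76, p.~1, 1996.
\bibitem{Acin} A.~Ac\'{\i}n, E.~Bagan, M.~Baig, Ll.~Masanes, and R.~Mu\~noz-Tapia, ``Multiple-copy two-state discrimination with individual measurements,'' \emph{Phys. Rev. A}, vol.~71, 032338, 2005.
\bibitem{Dolinar} S.~J. Dolinar, ``An optimum receiver for the binary coherent state quantum channel,'' \emph{MIT Res. Lab. Electron. Quart. Progr. Rep.}, no.~111, pp.~115--120, 1973.
\bibitem{Brandsen} S.~Brandsen, M.~Lian, K.~D. Stubbs, N.~Rengaswamy, and H.~D. Pfister, ``Adaptive procedures for discrimination between arbitrary tensor-product quantum states,'' arXiv:1912.05087, 2019.
\bibitem{BK} A.~Bodor and M.~Koniorczyk, ``Receiver operation characteristics of quantum state discrimination,'' \emph{J. Russian Laser Res.}, vol.~38, 2017.
\bibitem{MO} C.~A. Medlock and A.~V. Oppenheim, ``Operating characteristics for classical and quantum binary hypothesis testing,'' \emph{Found. Trends Signal Process.}, vol.~15, no.~1, pp.~1--120, 2021.
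\bibitem{CV} H.~Chen and P.~K. Varshney, ``Performance limit for distributed estimation systems with identical one-bit quantizers,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~1, pp.~466--471, 2010.
\bibitem{Kailath} T.~Kailath, ``The divergence and Bhattacharyya distance measures in signal selection,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~1, pp.~52--60, 1967.
\end{thebibliography}

\end{document}
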